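# Selecting a Stabilizing Basis for Infinite-Sample Laguerre-MPPI Is NP-Complete, Even for the Double Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laguerre-MPPI samples the coefficients of $d$ functions selected from $N$ Laguerre functions. For linear plants with quadratic costs, Tahori et al. gave an infinite-sample stability test for a given selection and left open how to find a stabilizing one. We show that, once the cost and the Laguerre pole are given, deciding whether a stabilizing selection exists is NP-complete. This holds for one fixed plant, the double integrator, when the pole and the terminal and input weights are part of the problem data. It also holds for stable third-order plants at every fixed rational pole in $(0,1)$. Both reductions use exponentially small stability margins. When the plant order may grow, hardness persists with constant margins and a standard stabilizing terminal cost. In that case it is NP-hard to tell whether $N^\epsilon$ functions suffice or $N-N^\epsilon$ are necessary, and a similar gap holds for the effective sample size.

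## I. INTRODUCTION

Model Predictive Path Integral control (MPPI) [2] computes an input from cost-weighted random rollouts. Its search dimension grows with the horizon. Laguerre-MPPI, proposed by Tahori et al. [1], avoids this growth by restricting the input to the span of a few selected Laguerre functions.

The linear-quadratic analysis in [1] identifies a benefit and a risk of this restriction. The benefit is that the best asymptotic effective sample size (ESS) ratio is at least that of conventional MPPI. The risk is that some selections destabilize the loop. The numerical example in [1] finds the stabilizing selections by testing all ten candidates, and a systematic selection method that guarantees stability is named as future work.

This paper shows that, unless P = NP, no polynomial-time method can find a stabilizing selection whenever the given design admits one. The obstruction does not require a large plant. At high temperature, the feedback gain is determined by a polynomial whose coefficients are the selection indicators. The stability condition can force this polynomial to vanish at a prescribed algebraic number, and one algebraic number can encode a satisfiability problem.

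All control results below concern single-input linear plants, quadratic costs with rational data, and the infinite-sample limit. Our contributions are the following.

1. We prove NP-completeness for the double integrator with a variable Laguerre pole, and for stable third-order plants with any fixed rational pole in $(0,1)$ (Theorems 1 and 2, proved in Section IV).
2. For plants of growing order, we prove a nearly maximal inapproximability gap for the search dimension, together with a gap for the ESS. This result holds under the standard terminal inequality of predictive control (Theorem 3, proved in Section V).
3. As a tool, we prove that it is NP-hard to decide whether an irreducible polynomial has a nonzero multiple with coefficients in $\{0,1\}$ below a given degree (Theorem 4).

*Notation:* The symbols $\rho(\cdot)$, $\|\cdot\|$ and $e_i$ denote the spectral radius, the Euclidean or spectral norm, and the $i$-th unit vector. Transposition is written $A^\top$, whereas $A^{T}$ and $A^{-T}$ are powers whose exponent is given by the horizon $T$. A polynomial is *binary* if it is nonzero and its coefficients lie in $\{0,1\}$.

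## II. PRELIMINARIES: LAGUERRE-MPPI

### A. Laguerre Basis Functions

Let $a\in[0,1)$ and $\beta:=1-a^2$. The Laguerre functions $l_i$ are defined by

$$
\Gamma_i(z):=\frac{\sqrt\beta}{z-a}\Bigl(\frac{1-az}{z-a}\Bigr)^{i-1}=\sum_{k\ge0}l_i(k)z^{-k-1},\qquad |z|>a. \tag{1}
$$

We use the following facts [1, Section III-A and Lemma 4].

- The $l_i$ are orthonormal on $k\ge0$, and $l_i(0)=\sqrt\beta(-a)^{i-1}$.
- The vector $L(k):=[l_1(k)\ \cdots\ l_N(k)]^\top$ satisfies $L(k+1)=\Omega L(k)$. Here $\Omega$ is lower triangular, $\Omega_{ii}=a$, and $\Omega_{ij}=\beta(-a)^{i-j-1}$ for $i>j$.
- If $T\ge N$, then $l_1,\dots,l_N$ are linearly independent on $\{0,\dots,T-1\}$.

### B. Feedback Gain and Effective Sample Size

Consider the single-input plant and the state cost

$$
x(k+1)=Ax(k)+Bv(k),\qquad x(T)^\top\Pi x(T)+\sum_{k=0}^{T-1}x(k)^\top Wx(k),
$$

where $x(0)=x_0\in\mathbb R^n$ and $W,\Pi\succeq0$. A *selection* is a nonempty set $\mathcal I\subset\{1,\dots,N\}$. It restricts the input to $v(k)=\sum_{i\in\mathcal I}\vartheta_il_i(k)$.

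Write the state cost as $\vartheta^\top H\vartheta+2\vartheta^\top Gx_0$ plus a term independent of $\vartheta$, and write $\sum_{k<T}v(k)^2=\vartheta^\top R\vartheta$. As in the ESS comparison and the experiments of [1], the coefficients are sampled with covariance $\Sigma_vR^{-1}$, where $\Sigma_v>0$. For the temperature $\lambda$, let $r:=\lambda/(2\Sigma_v)$.

By [1, Theorem 4 and Corollary 1], the infinite-sample controller is $v=-K(\mathcal I)x$ with

$$
K(\mathcal I)=L_{\mathcal I}(0)^\top(H+rR)^{-1}G,\qquad L_{\mathcal I}(0):=[l_i(0)]_{i\in\mathcal I}. \tag{2}
$$

We write $\rho(\mathcal I):=\rho(A-BK(\mathcal I))$ and call $\mathcal I$ *stabilizing* if $\rho(\mathcal I)<1$.

By [1, Theorem 5], the largest asymptotic ESS ratio over all proposal means is $1/\kappa_0(\mathcal I)$, where

$$
\kappa_0(\mathcal I)^2=\frac{\det(rR+H)^2}{\det(rR)\det(rR+2H)}. \tag{3}
$$

If $N=T$, the full selection reproduces conventional MPPI. Its value $\bar\kappa$ of $\kappa_0$ satisfies $\kappa_0(\mathcal I)\le\bar\kappa$ for every $\mathcal I$ [1, Theorems 3 and 6].

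### C. Basis Selection Problem

**Problem 1 (Stabilizing Basis Selection).** The data are rational $A,B,W,\Pi,r,a$ written in binary, and integers $1\le d\le N\le T$ written in unary. Decide whether a stabilizing selection with $d$ elements exists.

Problem 1 belongs to NP. Replacing each $l_i$ by the rational sequence $l_i/\sqrt\beta$ changes neither (2) nor (3), so $K(\mathcal I)$ is computable exactly in polynomial time. Stability is then checked by solving a Lyapunov equation and testing positive definiteness.

## III. HARDNESS OF BASIS SELECTION

### A. Plants of Fixed Order

The first theorem concerns the plant used in [1, Section VI-B].

**Theorem 1.** Fix a rational $\Delta>0$, a rational $W\succeq0$, and

$$
A=\begin{bmatrix}1&\Delta\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}\Delta^2/2\\ \Delta\end{bmatrix}.
$$

Then Problem 1 is NP-complete. Moreover, given $a\in(0,1)$, $\Pi\succ0$, $r$, $d$, $N$ and $T$, it is NP-hard to distinguish the following two cases.

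1. Some selection with $d$ elements is stabilizing.
2. Every selection, of any size, has $\rho(\mathcal I)>1$.

Here the pole is part of the data. One more state allows the pole to be fixed instead of the plant.

**Theorem 2.** Fix a rational $a\in(0,1)$. For third-order plants with $\rho(A)<1$ and $W=I_3$, it is NP-hard to distinguish the two cases of Theorem 1. Hence Problem 1 is NP-complete for this class.

*Remark 1.* The instances constructed for these theorems have exponentially small stability margins. Their terminal weights are only required to be positive semidefinite, as in [1], and need not make conventional MPPI stable. The next theorem removes both limitations at the price of a growing plant order.

### B. Plants of Growing Order

The standard terminal condition of predictive control [3] asks for a gain $K_f$ such that

$$
(A-BK_f)^\top\Pi(A-BK_f)+W+rK_f^\top K_f\preceq\Pi. \tag{4}
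$$

**Assumption 1.** It holds that $n=N=T$, $W=I_N$ and $r=1$. The weight $\Pi\succ0$ satisfies (4) for some $K_f$, and the full selection has $\rho(\{1,\dots,N\})\le1/2$.

**Theorem 3.** Fix a rational $a\in[0,1)$ and $\epsilon\in(0,1/2)$. Among instances satisfying Assumption 1, it is NP-hard to distinguish the following two cases.

1. Some selection satisfies $\rho(\mathcal I)\le1/2$, $\ |\mathcal I|\le N^\epsilon$ and $\kappa_0(\mathcal I)\le\bar\kappa^{\,\epsilon}$.
2. Every selection with $\rho(\mathcal I)<2$ satisfies $|\mathcal I|\ge N-N^\epsilon$ and $\kappa_0(\mathcal I)\ge\bar\kappa^{\,1-\epsilon}$.

**Corollary 1.** Fix $a$ and $\epsilon$ as above, and suppose that P ≠ NP. No polynomial-time algorithm achieves either of the following on all instances satisfying Assumption 1.

1. It returns a stabilizing selection whose size is within a factor $N^{1-\epsilon}$ of the minimum.
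2. It returns a stabilizing selection with $\kappa_0<\bar\kappa^{\,1-\epsilon}$ whenever one with $\kappa_0\le\bar\kappa^{\,\epsilon}$ exists.

*Proof:* For 1), apply Theorem 3 with $\epsilon/2$ and use $N^{1-\epsilon/2}<N-N^{\epsilon/2}$ for large $N$. Statement 2) follows from Theorem 3 directly, since (3) is computable in polynomial time. ∎

The full selection attains the factor $N$ and the value $\bar\kappa$, so both bounds are tight up to $\epsilon$ in the exponent. In particular, an efficient stabilizing selection rule cannot in general improve the inequality $\kappa_0\le\bar\kappa$ of [1] by a fixed power, even when a far better selection exists.

### C. Related Works

Muehlebach and D'Andrea [4] obtain stability from shift-invariant bases, including consecutive Laguerre functions, in a feasible infinite-horizon formulation. That guarantee restricts the design. Our results concern selection for a given finite-horizon cost.

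Sparse least-squares approximation is NP-hard [5], but its objective is a residual and its dictionary is arbitrary. NP-hardness is also known for stabilization with bounded gains [6], minimal controllability [7], and static output feedback [8], [9]. The plant order grows with the instance in those reductions, whereas Theorem 1 uses a single plant of order two. Löfberg [10] proved that global stability of constrained linear predictive control is undecidable with three states. Here there are no constraints, and each individual closed loop is easy to test.

Binary multiples of polynomials, known as Newman multiples when the constant term is 1, have been studied algorithmically in [11], [12]. Giesbrecht, Roche and Tilak [13] conjectured NP-completeness of the related sparsest-multiple problem. Theorem 4 concerns prescribed coefficients and does not settle that conjecture. Its proof adapts two known ideas. One is the encoding of graphs by sets with distinct sums, used for circulant graphs in [14]. The other is Ljunggren's irreducibility method [15], applied to binary polynomials with a large gap in [16].

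## IV. STABILITY ANALYSIS FOR FIXED ORDER

### A. Feedback Gain at High Temperature

To a selection we associate the binary polynomial $P_{\mathcal I}(y):=\sum_{i\in\mathcal I}y^{i-1}$. By (1),

$$
Q_{\mathcal I}(z):=\sum_{i\in\mathcal I}l_i(0)\Gamma_i(z)=\frac{\beta}{z-a}P_{\mathcal I}(\omega(z)),\qquad \omega(z):=a^2-\frac{a\beta}{z-a}. \tag{5}
$$

**Lemma 1.** Fix a constant $c>0$. Given $N$ and rationals $0<a<\sigma\le1$ and $\eta\in(0,1)$, one can compute in polynomial time integers $T\ge N$ and $\gamma_0\ge1$ for which the following two statements hold.

1. $T$ and $\log\gamma_0$ are polynomially bounded in $N$, $1/(\sigma-a)$ and $\log(1/\eta)$.
2. Let $A$, $B$, $W\succeq0$ and $\Theta\succeq0$ have norms at most $c$, and let $\|A^{-k}\|\le(k+1)\sigma^{-k}$ for all $k\ge0$. For $\gamma\ge\gamma_0$, set $r=\gamma^2$ and $\Pi=\gamma(A^{-T})^\top\Theta A^{-T}$. Then every selection satisfies
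$$
\bigl\|\gamma K(\mathcal I)^\top-\Theta\,Q_{\mathcal I}(A)B\bigr\|\le\eta. \tag{6}
$$

*Proof:* See Appendix A. ∎

### B. Binary Multiples of an Irreducible Polynomial

**Theorem 4.** From a 3SAT formula, one can compute in polynomial time the coefficient list of a monic irreducible $f\in\mathbb Z[y]$ and integers $1\le d\le N$. The coefficients of $f$ lie in $\{-1,0,1\}$, and $f(0)=1$, $f(-1)<0$ and $\deg f<N\le2\deg f$. The following two statements hold.

1. If the formula is satisfiable, $f$ has a binary multiple with $d$ terms and degree at most $N-2$.
2. Otherwise, $f$ has no binary multiple of degree less than $N$.

*Proof:* See Appendix C. ∎

Irreducibility allows divisibility to be tested at a single real point.

**Lemma 2.** The polynomial $f$ has a root $w\in[-1+N^{-2},-1/2)$, computable to $b$ bits in time polynomial in $N$ and $b$. For every binary $P$ of degree less than $N$,

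$$
|P(w)|\ge4^{-N^2}\ \text{ if } f\nmid P,\qquad |P'(w)|\ge4^{-N^2}\ \text{ if } f\mid P.
$$

*Proof:* Bisection on $[-1,0]$ converges to a root $w$. Since $|f(y)-1|<1$ for $|y|\le1/2$, we have $w<-1/2$. Since $f(-1)\le-1$ and $|f'|\le N^2$ on $[-1,0]$, we have $w\ge-1+N^{-2}$.

All roots of $f$ have modulus below 2. Hence all conjugates of the algebraic integers $P(w)$ and $P'(w)$ have modulus at most $N2^N\le4^N$. The norm of a nonzero algebraic integer is a nonzero integer, so each of these two numbers is zero or has modulus at least $4^{-N^2}$.

If $f\nmid P$, irreducibility gives $P(w)\ne0$. If $P=fg$, then $\deg g<\deg f$, and so $P'(w)=f'(w)g(w)\ne0$. ∎

### C. Proofs of Theorems 1 and 2

In both proofs, $f,d,N,w$ are obtained from a 3SAT formula by Theorem 4 and Lemma 2. We abbreviate $Q_{\mathcal I}$ to $Q$ and write $K_j$ for the entries of $K(\mathcal I)$.

*Proof of Theorem 1:* The outline is to choose the pole and the terminal weight so that stability requires $Q$ to vanish at a point just below $z=1$.

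*Step 1: Coordinates.* A fixed rational change of coordinates gives $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $B=e_2$. Then $Q(A)B=[Q'(1)\ \ Q(1)]^\top$, and the closed-loop characteristic polynomial is

$$
\chi(z)=z^2-(2-K_2)z+1+K_1-K_2.
$$

If $0<K_1<K_2<1$, then $\chi(\pm1)>0$ and $0<\chi(0)<1$, so the loop is stable. If $K_1K_2<0$, then $\chi(1)<0$ or $\chi(0)>1$, so $\rho(\mathcal I)>1$.

*Step 2: Uniform bounds.* For $a\in[1/4,|w|)$, let $z_0:=a+a\beta/(a^2-w)$. Then

$$
\omega(z_0)=w,\qquad 1-z_0=\frac{(1-a)(|w|-a)}{a^2+|w|}>0,\qquad z_0-a\ge\frac1{8N^2}. \tag{7}
$$

The map $\omega$ sends $[z_0,1]$ onto $[w,-a]\subset[-1,0]$. Moreover, $\beta/(z_0-a)\ge1$ and $\omega'(z_0)\ge1/4$. By (5) and Lemma 2, there is an integer $C=2^{O(N^2)}$, independent of $a$ and $\mathcal I$, such that:

- $|Q'|\le C$ and $|Q''|\le C$ on $[z_0,1]$;
- $|Q(z_0)|\ge1/C$ if $f\nmid P_{\mathcal I}$;
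- $Q(z_0)=0$ and $|Q'(z_0)|\ge1/C$ if $f\mid P_{\mathcal I}$.

*Step 3: The instance.* Let $\tau:=1/(60C^2)$, and compute a rational $a$ with $\tau\le|w|-a\le2\tau$. By (7), $\tau/(2N^2)\le1-z_0\le4\tau$. Compute a rational $\delta$ with $2\delta\le1-z_0\le3\delta$, so that $\delta\le1/(30C^2)$. Apply Lemma 1 with

$$
\sigma=1,\qquad \Theta=\begin{bmatrix}4\delta^2&-\delta\\-\delta&1\end{bmatrix}\succ0,\qquad \eta=\frac{\delta^2}{10C},\qquad\gamma=\gamma_0.
$$

Since $1/(1-a)\le N^2$, the instance is computed in polynomial time. Inequality (6) gives

$$
\bigl|\gamma K_1-\delta\bigl(4\delta Q'(1)-Q(1)\bigr)\bigr|\le\eta,\qquad
\bigl|\gamma K_2-\bigl(Q(1)-\delta Q'(1)\bigr)\bigr|\le\eta. \tag{8}
$$

*Step 4: Unsatisfiable formulas.* For every selection, $f\nmid P_{\mathcal I}$. Hence $|Q(1)|\ge1/C-3\delta C\ge0.9/C$, whereas $4\delta|Q'(1)|<0.2/C$. By (8), $K_2$ has the sign of $Q(1)$ and $K_1$ has the opposite sign. Thus $\rho(\mathcal I)>1$.

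*Step 5: Satisfiable formulas.* Let $P$ be the multiple given by Theorem 4. Both $P$ and $yP$ define selections with $d$ elements. Their derivatives at $w$ are $P'(w)$ and $wP'(w)$, which have opposite signs. For one of the two selections, therefore, $s:=Q'(z_0)\in[1/C,C]$.

The bound on $Q''$ gives $0.9s\le Q'\le1.1s$ on $[z_0,1]$. Hence $1.8\delta s\le Q(1)\le3.3\delta s$, and (8) yields

$$
0.2\,\delta^2s\le\gamma K_1\le2.7\,\delta^2s,\qquad 0.6\,\delta s\le\gamma K_2\le2.5\,\delta s.
$$

Thus $0<K_1<K_2<1$, and the selection is stabilizing. ∎

*Proof of Theorem 2:* The outline is to evaluate $P_{\mathcal I}$ through one plant pole and to detect a nonzero value through two poles near $\pm1$.

*Step 1: The instance.* Let $z_1:=a+a\beta/(a^2-1/w)$, so that $\omega(z_1)=1/w$. Since $-2<1/w<-1$,

$$
\sigma:=a+\frac{a\beta}3<z_1<\bar\sigma:=\frac{2a}{1+a^2}<1.
$$

The reversed polynomial $\tilde P_{\mathcal I}(y):=y^{N-1}P_{\mathcal I}(1/y)$ ranges over all binary polynomials of degree less than $N$, and

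$$
Q(z_1)=\frac{\beta}{z_1-a}\,w^{1-N}\tilde P_{\mathcal I}(w).
$$

Thus $Q(z_1)=0$ if $f\mid\tilde P_{\mathcal I}$. Since $a$ is fixed, Lemma 2 gives an integer $C=2^{O(N^2)}$ such that $|Q(z_1)|\ge1/C$ otherwise, and $|Q|,|Q'|\le C$ on $\sigma\le|z|\le1$.

Let $\tau:=1/(100C^2)$, and compute a rational $s\in[\sigma,\bar\sigma]$ within $\tau$ of $z_1$. Take $T$ and $\gamma_0$ from Lemma 1 with $\eta=C\tau^2$. Choose an integer $\gamma>\max\{\gamma_0,12C/(1-\bar\sigma)\}$ of polynomial length. With $\mu:=\tau/(4C\gamma)$ and $h:=[\tau\ \ \tau\ \ 1]^\top$, set

$$
A=\operatorname{diag}(1-\mu,\,-1+\mu,\,s),\qquad B=[1\ \ 1\ \ 1]^\top,\qquad \Theta=hh^\top,
$$

and define $r$ and $\Pi$ as in Lemma 1. We have $|h^\top Q(A)B-Q(z_1)|\le3C\tau$. Hence (6) gives

$$
|K_j|\le\frac{4C}\gamma<\frac{1-\bar\sigma}3\quad(j=1,2,3),\qquad
\Bigl|\frac{K_j}\mu-4C\,Q(z_1)\Bigr|\le0.16\quad(j=1,2). \tag{9}
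$$

*Step 2: Satisfiable formulas.* Some selection with $d$ elements has $Q(z_1)=0$. By (9), the $j$-th absolute column sum of $A-BK$ is at most $|A_{jj}|+3|K_j|<1$. This selection is stabilizing.

*Step 3: Unsatisfiable formulas.* For every selection, (9) shows that $K_1$ and $K_2$ have the same sign and modulus at least $3\mu$. Consider

$$
\phi(z):=\frac{\det(zI-A+BK)}{\det(zI-A)}=1+\sum_{j=1}^3\frac{K_j}{z-A_{jj}}.
$$

If $K_1<0$, then $\phi(1)\le1-3+2/3<0$. If $K_2>0$, the same bound holds for $\phi(-1)$. The function $\phi$ has no poles in $|z|\ge1$ and tends to 1 at infinity. It therefore has a real zero with $|z|>1$. ∎

## V. SEARCH DIMENSION AND SAMPLING EFFICIENCY

*Proof of Theorem 3:* The outline is to grade the terminal weight so steeply that minimization reduces to back-substitution. The same grading yields (4).

We reduce from Subset Sum [17], which asks whether some subset of the positive integers $s_2,\dots,s_m$ sums to a given positive integer $t$. Choose $N\ge m^{1/\epsilon}$, polynomial in $m$ and larger than a constant depending on $a$ and $\epsilon$.

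*Step 1: The instance.* Let $\Lambda:=4^N$, $B=e_N$, and $Ax=[x_2\ \cdots\ x_N\ \ \Lambda x_1]^\top$. Then

$$
x(N)=\Lambda x_0+[v(0)\ \cdots\ v(N-1)]^\top.
$$

Let $\Psi$ be the invertible rational matrix with rows $L(k)^\top/\sqrt\beta$, $k=0,\dots,N-1$. We use the basis $l_i/\sqrt\beta$ and let $S$ have columns $e_i$, $i\in\mathcal I$, in increasing order. Then

$$
x(N)=\Psi\theta,\qquad \theta=\theta^0+S\vartheta,\qquad \theta^0:=\Lambda\Psi^{-1}x_0.
$$

Define $\delta>0$ by $\delta m\Lambda\max_{i,j}|(\Psi^{-1})_{ij}|=4^{-N}/2$. Writing $\theta_+:=\sum_{j>m}\theta_j$, define a unit upper triangular matrix $U$ by

$$
(U\theta)_i=\begin{cases}(\Psi\theta)_1-\delta\sum_{j=2}^m\theta_j+t\,\theta_+,&i=1,\\ \theta_i-s_i\theta_+/\delta,&2\le i\le m,\\ \theta_i,&i>m.\end{cases}
$$

Set $D_\gamma:=\operatorname{diag}(\gamma,\gamma^2,\dots,\gamma^N)$ and $\Pi:=(U\Psi^{-1})^\top D_\gamma U\Psi^{-1}$.

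All rational matrices above that do not involve $\gamma$ have polynomial bit length. So do the determinants and inverses of their nonsingular submatrices. Consequently, every constant in the $O(\cdot)$ terms below has polynomially bounded logarithm, uniformly in $\mathcal I$. An integer $\gamma$ of polynomial length thus meets every requirement below that $\gamma$ be large.

*Step 2: Terminal inequality.* Since $L(k+1)=\Omega L(k)$, the matrices $A$ and $\Psi\Omega^\top\Psi^{-1}$ differ only in the last row. Hence $A-BK_f=\Psi\Omega^\top\Psi^{-1}$ for some $K_f$ independent of $\gamma$.

In the coordinates $\zeta=D_\gamma^{1/2}U\Psi^{-1}x$, we have $x^\top\Pi x=\|\zeta\|^2$. The matrix $A-BK_f$ becomes

$$
D_\gamma^{1/2}\,U\Omega^\top U^{-1}D_\gamma^{-1/2}=aI+O(\gamma^{-1/2}),
$$

because $U\Omega^\top U^{-1}$ is upper triangular with diagonal entries $a$. Also $\|x\|^2+(K_fx)^2=O(\gamma^{-1})\|\zeta\|^2$. Since $a<1$, (4) holds for large $\gamma$.

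*Step 3: Limit of the minimizer.* Triangularity gives $D_\gamma^{-1}U^\top D_\gamma=I+O(\gamma^{-1})$. The stage cost contributes $O(1)$ to $H$ and $G$. With $D_{\mathcal I}:=S^\top D_\gamma S$, we obtain for $p=1,2$

$$
D_{\mathcal I}^{-1}(R+pH)=p\,S^\top US+O(\gamma^{-1}),\qquad
D_{\mathcal I}^{-1}G=\Lambda S^\top U\Psi^{-1}+O(\gamma^{-1}). \tag{10}
$$

The matrix $S^\top US$ is unit upper triangular. Up to an error $O(\gamma^{-1})\|x_0\|$, the minimizer $\vartheta=-(R+H)^{-1}Gx_0$ therefore produces the unique $\theta$ with

$$
(U\theta)_i=0\quad(i\in\mathcal I),\qquad \theta_i=\theta_i^0\quad(i\notin\mathcal I). \tag{11}
$$

The closed-loop matrix is a companion matrix. Its last row $c^\top$ satisfies $c^\top x_0=\Lambda(x_0)_1+v(0)=x(N)_1$. Define $\bar c$ by $\bar c^\top x_0=(\Psi\theta)_1$, with $\theta$ given by (11). For large $\gamma$, $\|c-\bar c\|_1\le4^{-N}/2$.

If $1\in\mathcal I$, solving (11) gives

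$$
\bar c^\top x_0=\delta\sum_{2\le i\le m,\ i\notin\mathcal I}\theta_i^0+\Bigl(\sum_{2\le i\le m,\ i\in\mathcal I}s_i-t\Bigr)\sum_{j>m,\ j\notin\mathcal I}\theta_j^0. \tag{12}
$$

*Step 4: Spectral radius.* The characteristic polynomial is $z^N-\sum_jc_jz^{j-1}$. If all $|c_j|\le4^{-N}$, its leading term dominates for $|z|>1/2$, and so $\rho(\mathcal I)\le1/2$. By (12) and the choice of $\delta$, this applies to the full selection. If the Subset Sum instance is solvable, it also applies to the selection $\mathcal I^*\subset\{1,\dots,m\}$ consisting of 1 and the indices of a solution.

Suppose now that the instance is unsolvable and that $\rho(\mathcal I)<2$. Expanding the characteristic polynomial in its roots gives $\|c\|_1<3^N$. We exclude two possibilities.

- Suppose that $1\notin\mathcal I$, and take $x_0=\Psi e_1$. Then $\theta=\theta^0=\Lambda e_1$ solves (11), so $\bar c^\top x_0=\Lambda$.
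- Suppose that $1\in\mathcal I$ and some $j>m$ is omitted, and take $x_0=\Psi e_j$. Then (12) gives $|\bar c^\top x_0|\ge\Lambda$.

In both cases $\|x_0\|_\infty\le\beta^{-1/2}$ by orthonormality. Hence $\|\bar c\|_1\ge4^N\sqrt\beta>3^N+1$, a contradiction. Therefore $\mathcal I\supset\{m+1,\dots,N\}$, and $|\mathcal I|\ge N-N^\epsilon$.

*Step 5: ESS.* Let $\operatorname{sum}(\mathcal I):=\sum_{i\in\mathcal I}i$. Taking determinants in (10) and using (3), we obtain

$$
\kappa_0(\mathcal I)^2=\frac{\gamma^{\operatorname{sum}(\mathcal I)}}{2^{|\mathcal I|}\det R}\bigl(1+O(\gamma^{-1})\bigr).
$$

For large $\gamma$, the number $2\log_\gamma\kappa_0(\mathcal I)$ is thus within 1 of $\operatorname{sum}(\mathcal I)$. This sum equals $N(N+1)/2$ for the full selection and is at most $m^2$ for $\mathcal I^*$. It is at least $N(N+1)/2-m^2$ whenever $\mathcal I\supset\{m+1,\dots,N\}$. Since $m^2\le N$ and $N$ is large, both bounds on $\kappa_0$ follow. ∎

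## VI. CONCLUSIONS

For a given linear-quadratic design, the stability test of [1] checks one selection in polynomial time, but deciding whether any selection passes it is NP-complete. With a variable pole, this is so even for the double integrator. For plants of growing order, the smallest stabilizing search dimension is hard to approximate within $N^{1-\epsilon}$, even under the standard terminal inequality.

These are worst-case results for binary-encoded data. They do not exclude methods that choose the cost or the pole together with the basis. Open questions include first-order plants, fixed-order plants with a prescribed stability margin, and terminal weights that solve the Riccati equation exactly.

## REFERENCES

[1] Y. Tahori, M. Inoue, H. Irie, T. Taki and T. Hatano, "Laguerre-MPPI," arXiv:2611.24106, 2026.

[2] G. Williams, P. Drews, B. Goldfain, J. M. Rehg and E. A. Theodorou, "Information-theoretic model predictive control: Theory and applications to autonomous driving," *IEEE Trans. Robotics*, vol. 34, 2018.

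[3] D. Q. Mayne, J. B. Rawlings, C. V. Rao and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, 2000.

[4] M. Muehlebach and R. D'Andrea, "A method for reducing the complexity of model predictive control in robotics applications," arXiv:1903.07648, 2019.

[5] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[6] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, 1997.

[7] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[8] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[9] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[10] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

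[11] P. Drungilas, J. Jankauskas and J. Šiurys, "On Littlewood and Newman multiples of Borwein polynomials," arXiv:1609.07295, 2016.

[12] M. Idris and J.-M. Sac-Épée, "Algorithmic aspects of Newman polynomials and their divisors," arXiv:2601.11486, 2026.

[13] M. Giesbrecht, D. S. Roche and H. Tilak, "Computing sparse multiples of polynomials," arXiv:1009.3214, 2010.

[14] B. Codenotti, I. Gerace and S. Vigna, "Hardness results and spectral techniques for combinatorial problems on circulant graphs," *Linear Algebra Appl.*, vol. 285, 1998.

[15] W. Ljunggren, "On the irreducibility of certain trinomials and quadrinomials," *Math. Scand.*, vol. 8, 1960.

[16] M. Filaseta and M. Matthews, Jr., "On the irreducibility of 0,1-polynomials of the form $f(x)x^n+g(x)$," *Colloq. Math.*, vol. 99, 2004.

[17] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 1972.

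## APPENDIX

### A. Proof of Lemma 1

Let $\alpha:=(a+\sigma)/2$. Cauchy's estimate for $z\Gamma_i(z)$ on $|z|=\alpha$ gives

$$
|l_i(k)|\le\Bigl(\frac4{\sigma-a}\Bigr)^N\alpha^k,\qquad i\le N.
$$

Let $Z$ have columns $\sum_{k<T}l_i(k)A^{-k-1}B$ for $i\in\mathcal I$. As $T\to\infty$, these columns converge to $\Gamma_i(A)B$, and $R$ converges to the identity.

Since $\alpha/\sigma\le1-(\sigma-a)/2$, the limits have norm at most $2^p$ and the errors are at most $2^pe^{-T(\sigma-a)/4}$. Here $p$ is a fixed polynomial in $N$ and $1/(\sigma-a)$. A polynomially bounded $T\ge N$ therefore ensures, for all admissible data and all selections,

$$
\|R^{-1}\|\le2,\qquad \|\Theta ZR^{-1}L_{\mathcal I}(0)-\Theta Q_{\mathcal I}(A)B\|\le\eta/2.
$$

Because $x(T)=A^T(x_0+Z\vartheta)$, the terminal cost equals $\gamma(x_0+Z\vartheta)^\top\Theta(x_0+Z\vartheta)$. The stage cost contributes matrices $H_0$ and $G_0$ of norm $2^{O(T)}$, independent of $\gamma$. By (2),

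$$
\gamma K(\mathcal I)=L_{\mathcal I}(0)^\top\bigl(R+\gamma^{-1}Z^\top\Theta Z+\gamma^{-2}H_0\bigr)^{-1}\bigl(Z^\top\Theta+\gamma^{-1}G_0\bigr).
$$

The terms added to $R$ are positive semidefinite, so the inverse has norm at most 2. By the resolvent identity, the right-hand side differs from $L_{\mathcal I}(0)^\top R^{-1}Z^\top\Theta$ by at most $2^{O(p+T)}/\gamma$. Choosing $\gamma_0$ to make this at most $\eta/2$ proves the lemma. ∎

### B. An Irreducibility Criterion

For a polynomial $f$, write $\bar f(y):=f(1/y)$ and $f^*:=y^{\deg f}\bar f$. The following lemma adapts the method of [15], [16] to allow one negative coefficient while keeping the gap polynomial.

**Lemma 3.** Let $F$ have degree $\ell$ and satisfy $F(0)=1$. Suppose that one coefficient of $F$ is $-1$ and all others lie in $\{0,1\}$. If $k\ge8\ell^2$ and $f:=F+y^k$ is coprime to $f^*$, then $f$ is irreducible.

*Proof:* Suppose that $f=f_1f_2$ with monic nonconstant integer factors, and let $h:=f_1f_2^*=\sum_{i=0}^kh_iy^i$. Then $h(1)=f(1)$ and

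$$
hh^*=ff^*=F+y^k(F\bar F+1)+y^{2k}\bar F. \tag{13}
$$

*Step 1: Coefficients.* The coefficient of $y^k$ in (13) shows that $h$ and $f$ have the same sum of squared coefficients. Hence $\sum_ih_i(h_i-1)=2$. Exactly one $h_i$ therefore lies outside $\{0,1\}$, and it equals $-1$ or 2.

The product (13) has a negative coefficient at a degree at most $\ell$, so the same is true of $h$ or $h^*$. Exchanging $f_1$ and $f_2$ exchanges $h$ and $h^*$. We may thus assume that $h_e=-1$ with $e\le\ell$. From $h_0h_k=1$ we get $h_0=h_k=1$ and $e\ge1$. Also, $h$ has at most $\ell+2$ terms.

*Step 2: Support.* Suppose that $h_j=1$ with $\ell<j<k-\ell$. By (13), $\sum_ih_ih_{i+j}=0$. The term $i=0$ is positive, and only the term $i=e$ can be negative. Hence $h_{j+e}=1$.

This argument repeats until the index reaches $k-\ell$, which takes at most $\ell+1$ steps. Thus $j\ge k-3\ell^2$. It follows that

$$
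h=F_1+y^k\bar F_2,\qquad \deg F_1\le\ell,\quad \deg F_2\le3\ell^2,\quad F_1(0)=F_2(0)=1.
$$

*Step 3: Comparison.* We have

$$
hh^*=F_1F_2+y^k(F_1\bar F_1+F_2\bar F_2)+y^{2k}\bar F_1\bar F_2.
$$

Since $k\ge8\ell^2$, the three parts occupy disjoint ranges of degrees. Comparison with (13) gives $F_1F_2=F$ and $F_1\bar F_1+F_2\bar F_2=F\bar F+1$. Therefore

$$
(F_1\bar F_1-1)(F_2\bar F_2-1)=0.
$$

Hence $F_1=1$ or $F_2=1$, that is, $h=f^*$ or $h=f$. Then $f_1=f_1^*$ or $f_2=f_2^*$, which contradicts the coprimality of $f$ and $f^*$. ∎

### C. Proof of Theorem 4

The outline is to express satisfiability by requiring several products $c_jg$ to be binary, and then to combine the $c_j$ into one irreducible polynomial.

*Step 1: Encoding.* Let the formula have $m+1\ge2$ clauses, and form the graph of [17]. Its vertices are the occurrences of literals, grouped by clause into classes $V_0,\dots,V_m$. Two vertices are adjacent if they lie in different classes and are not complementary. The formula is satisfiable if and only if the graph has a clique with $m+1$ vertices.

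Number the vertices $1,\dots,\nu$. With $M:=3\nu^2+1$, let

$$
\xi_u:=u+Mu^2+M^2u^3,\quad X:=\xi_\nu,\quad Y:=(m+3)X,\quad D:=(m+1)Y.
$$

For $u\in V_j$, set $p_u:=jY+\xi_u<D$. A sum of three positions determines the corresponding sum of the $\xi$ by reduction modulo $Y$. The base-$M$ expansion then gives the first three power sums of the vertex numbers. Hence

$$
p_u+p_v+p_s\ \text{ determines the multiset }\{u,v,s\}. \tag{14}
$$

With $V_{m+1}:=V_0$, define

$$
c_0:=1,\qquad c_1:=y^D\Bigl(-1+\sum_{j=0}^m\ \sum_{u\in V_j,\ v\in V_{j+1}}y^{p_v-p_u}\Bigr).
$$

Let $c_2,\dots,c_J$ be the polynomials $1+y^b$ for all $b\in\{1,\dots,D\}$ that are not of the form $p_u-p_v$ with $u,v$ adjacent. Every $c_j$ has degree at most $2D$. By (14), the exponents appearing in $c_1$ are distinct.

*Step 2: From a clique to a multiplier.* Let $\mathcal K$ be a clique with one vertex in each class, and let $g:=\sum_{s\in\mathcal K}y^{p_s}$. Then $c_jg$ is binary for $j\ne1$.

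The positive terms of $c_1g$ have exponents $D+p_v-p_u+p_s$, where $u\in V_j$, $v\in V_{j+1}$ and $s\in\mathcal K$. We claim that these exponents are distinct. If two coincide, (14) gives $\{v,s,u'\}=\{v',s',u\}$.

- If $u\ne u'$, then $u=s$, $u'=s'$ and $v=v'$. Thus $u$ and $u'$ are distinct clique vertices in one class, which is impossible.
- If $u=u'$ and $v\ne v'$, then $v=s'$ and $v'=s$ are distinct clique vertices in one class, which is also impossible.

This proves the claim. Each negative term $-y^{D+p_v}$, $v\in\mathcal K$, is cancelled by taking $u=s$ to be the clique vertex in the preceding class. Hence $c_1g$ is binary as well.

*Step 3: From a multiplier to a clique.* Suppose that $\deg g\le D$ and all $c_jg$ are binary. Then $g$ is binary. Let $\mathcal R$ be its set of exponents. Because of $c_2,\dots,c_J$, any two elements of $\mathcal R$ differ by $p_u-p_v$ for some adjacent $u,v$.

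If $b\in\mathcal R$, the coefficient of $y^{D+b}$ in $c_1g$ is nonnegative. Hence $b-(p_v-p_u)\in\mathcal R$ for some $j$, $u\in V_j$ and $v\in V_{j+1}$. Modulo $D$, the step $p_v-p_u$ equals $Y$ up to an error of at most $X$. Since $mX<Y$, no sequence of between 1 and $m$ such steps returns to its starting point. Therefore $|\mathcal R|\ge m+1$.

Fix $b_0\in\mathcal R$, and write each other element as $b_0+p_u-p_v$ with $u,v$ adjacent. Two such elements, with pairs $(u,v)$ and $(u',v')$, differ by $p_s-p_t$ for some adjacent $s,t$. By (14), $\{u,v',t\}=\{v,u',s\}$. Since $u\ne v$, $v'\ne u'$ and $t\ne s$, one of the following holds:

- $u=u'$, and $v,v'$ are adjacent;
- $v=v'$, and $u,u'$ are adjacent.

Ordered pairs that pairwise agree in a coordinate all agree in one common coordinate. The common vertex and the remaining coordinates form a clique with $|\mathcal R|\ge m+1$ vertices. The formula is therefore satisfiable.

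*Step 4: One polynomial.* Let $E$ be the least multiple of $27720=\operatorname{lcm}(1,\dots,12)$ exceeding $3D$. Define

$$
F_0:=\sum_{j=0}^Jy^{jE}c_j+\sum_{j=J+1}^{J+J'}y^{jE+1},
$$

where $J'-4$ is the number of terms in the first sum. Let $q\ge\deg F_0+D$ be polynomially bounded and larger than an absolute constant specified below. For integers

$$
k_1\in(q,2q],\qquad k_2\in(3q,4q],\qquad k_3\in(128q^2,128q^2+64q],
$$

set

$$
f:=F_0+y^{k_1}+y^{k_2}+y^{k_3},\qquad N:=k_3+D+1,\qquad d:=(m+1)f(1).
$$

Then $f$ is monic, $f(0)=1$, and exactly one coefficient, equal to $-1$, lies outside $\{0,1\}$. Also $1\le d\le N\le2\deg f$.

If $\zeta$ is a root of unity of order at most 12, the second sum in $F_0$ takes the value $J'\zeta$. The rest of $f$ has only $J'-1$ terms. Hence $f(\zeta)\ne0$, and $f(-1)<0$.

Every binary multiple of $f$ of degree less than $N$ has the form $fg$ with $g\in\mathbb Z[y]$ and $\deg g\le D$. Consecutive summands of $f$ are separated by gaps larger than $D$. Thus $fg$ is binary if and only if every $c_jg$ is binary. Step 3 now gives statement 2). Step 2 gives statement 1), since its multiplier has degree less than $D$ and $f(1)g(1)=d$.

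*Step 5: Irreducibility.* Let $F:=f-y^{k_3}$. Since $k_3\ge8k_2^2$, Lemma 3 shows that it suffices to make $f$ coprime to $f^*$. Choose $k_1,k_2,k_3$ independently and uniformly from their ranges.

A common root $\zeta$ of $f$ and $f^*$ satisfies $F(\zeta)F(1/\zeta)=1$. It is therefore a root of the integer polynomial $FF^*-y^{k_2}$, which has degree $2k_2\le8q$. We bound the probability of a common root in two cases.

First, suppose that $\zeta$ is not a root of unity. Given $k_1$ and $k_2$, each of the at most $8q$ candidates satisfies $\zeta^{k_3}=-F(\zeta)$ for at most one $k_3$. This case has probability at most $1/8$.

Second, suppose that $\zeta$ has order $o$. Step 4 gives $o\ge13$, and Euler's function satisfies $\varphi(o)\le8q$. Since $\varphi(o)\ge o/(1+\log_2o)$, there are $O(q\log q)$ possible orders. For each order it suffices to consider one fixed primitive root $\zeta$, because $f$ has integer coefficients.

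Each $\zeta^{k_i}$ takes any given value with probability at most $\pi_o:=1/o+1/q$. The equation $f(\zeta)=0$ reads

$$
\zeta^{k_1}+\zeta^{k_2}=-F_0(\zeta)-\zeta^{k_3}.
$$

If the right-hand side is nonzero, at most two ordered pairs of unit complex numbers solve it. The right-hand side vanishes with probability at most $\pi_o$, and the left-hand side independently vanishes with probability at most $\pi_o$. Hence $f(\zeta)=0$ has probability at most $3\pi_o^2\le6/o^2+6/q^2$.

The total probability of a common root is at most

$$
\frac18+\sum_{o\ge13}\frac6{o^2}+O\Bigl(\frac{\log q}q\Bigr)\le\frac58+O\Bigl(\frac{\log q}q\Bigr).
$$

This is less than 1 once $q$ exceeds an absolute constant, so a suitable triple exists. There are only $64q^3$ triples, and each is tested by a polynomial gcd computation. A suitable triple is therefore found deterministically in polynomial time. ∎
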